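# The Exact Approximation Factor of Dual Dynamic Programming in Every Row Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual dynamic programming approximates a matrix of visit distributions using a few basis matrices. Its known guarantee controls the mean squared error for one reward, and loses a factor $1/(1-\gamma)$ against the best representable matrix. We determine the best possible factor when rows are compared in an arbitrary seminorm and their errors are averaged in $L^p$, for any $1\le p<\infty$. It equals the best constant in a discounted martingale inequality. A bounded one-step update attains this constant, and no estimator can improve it using a number of independent transitions that does not grow with the state space.

## 1 Introduction

Approximate dynamic programming (DP) is commonly judged by its *approximation factor*, the ratio between its error and the smallest error its basis allows. Wang, Lizotte, Bowling and Schuurmans [1, Theorem 2] proved a factor of $1/(1-\gamma)$ for on-policy DP in the dual representation, which maintains visit distributions in place of values. Their pseudo-norm tests each distribution against one reward and takes a root mean square over states. It says nothing about other rewards, and little about large errors on rare states.

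Sharper results are known for least squares. For subspaces, Tsitsiklis and Van Roy [2, 3] obtained the factor $1/\sqrt{1-\gamma^2}$, and Yu and Bertsekas [4] gave instance-dependent refinements. Mou, Pananjady and Wainwright [5] proved this factor optimal up to a universal constant. Van der Laan and Kallus [6] treat more general function classes in weighted $L^2$. Beyond least squares, Amortila, Jiang and Szepesvári [7] characterize max-norm factors for linear classes with infinite data. The $L^p$ bounds of Munos [8] require the successive Bellman backups to be well approximated, which is more than approximating the solution. In density estimation, where there are no dynamics, Bousquet, Kane and Moran [9] showed that the optimal factor in total variation is 2.

In this paper we find the optimal factor $\alpha$ exactly, for every row seminorm, every finite $p$ and every discount (Theorems 2 and 3). We then evaluate it (Theorem 4):

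- In the pseudo-norm of [1], $\alpha=1/\sqrt{1-\gamma^2}$.
- For one reward and $p\ge2$, $\alpha\le\sqrt{(p-1)/(1-\gamma^2)}$, with asymptotic equality as $\gamma\to1$. The square root of the horizon thus suffices for every higher moment of the error.
- For the worst of $m$ rewards at each state and $p\ge2$, $\alpha$ has order $\min\{\sqrt{(p+\ln m)/(1-\gamma)},\,1/(1-\gamma)\}$.
- For every row seminorm, including total variation, $\alpha\le2/(1-\gamma)$, and the 2 cannot be reduced in general.

None of these factors depends on the number of states or bases. The proof converts a martingale inequality into a convex function, following Pisier [10] and Burkholder [11]. Foster, Rakhlin and Sridharan [12] used this method to design online learners. Here the function determines how the Bellman residual should be tested.

## 2 Preliminaries

We fix a finite Markov decision process with transition matrix $P$, a discount $\gamma\in(0,1)$ and a policy matrix $\Pi$. State-action pairs are written $x,x'$. Let $Q=P\Pi$ be their transition matrix, and let $\mathbf z$ be a stationary distribution of $Q$. A *transition* is a random pair with $x\sim\mathbf z$ and $x'\sim Q_{(x,:)}$. Both of its components have law $\mathbf z$.

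Our update can use exact expectations over one transition, as in the planning setting of [1], or $n$ independent transitions, as in [5]. The lower bound concerns the second setting. Some such restriction is needed, since with a known model and unlimited computation one can solve the Bellman equation exactly.

## 3 Dual Representations

The dual representation of the policy is
$$H_\Pi=(1-\gamma)(I-\gamma Q)^{-1}.$$
Row $x$ is the discounted visit distribution from $x$. We call a matrix *stochastic* if its rows are probability distributions.

To compare such matrices, let $(V,|\cdot|)$ be a nonzero finite-dimensional real normed space, and assign a vector $R_x\in V$ to each pair $x$. Put $(HR)_x=\sum_{x'}H_{(x,x')}R_{x'}$. For $1\le p<\infty$, define
$$\|f\|_p=\Big(\sum_x\mathbf z_x|f_x|^p\Big)^{1/p},\qquad \|H\|=\|HR\|_p \tag{1}$$
for $V$-valued arrays $f$ and matrices $H$.

Every seminorm on rows arises from some $V$ and $R$. The choice $V=\mathbb R$, $R=\mathbf r$, $p=2$ is the pseudo-norm $\|\cdot\|_{\mathbf z,\mathbf r}$ of [1]. A Euclidean $V$ measures the error of successor features [13], and $V=\ell_\infty^m$ measures the worst of $m$ rewards. Taking $R=I$ with the $\ell_1$ norm gives twice the total variation distance between rows.

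Let $K$ be the convex hull of the vectors $R_x$, and let $D>0$ be its diameter. An array has the form $HR$ with $H$ stochastic exactly when all its entries lie in $K$.

## 4 DP algorithms and convergence

The on-policy operator is $\mathcal OH=(1-\gamma)I+\gamma QH$, and $H_\Pi$ is its fixed point. We first define the constant that governs its approximation. We then relate that constant to Bellman residuals.

### 4.1 On-policy convergence

Jensen's inequality and stationarity give $\|Qf\|_p\le\|f\|_p$. Hence $\mathcal O$ is a $\gamma$-contraction in every pseudo-norm (1). For any matrix $G$, the error $e=(H_\Pi-G)R$ satisfies
$$e-\gamma Qe=(\mathcal OG-G)R. \tag{2}$$

A contraction argument adds up the errors of successive steps by the triangle inequality. We will see that they can be made to add up as martingale differences do.

A *tree process* is a finite rooted tree with all leaves at some depth $T$, positive branching probabilities, and a vector of $V$ at each non-root node. Let $\xi_t$ be the vector at depth $t$ on a random path from the root, and let $\mathbb E_{t-1}$ denote expectation given the node at depth $t-1$. Define
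$$M_0=0,\qquad M_t=\gamma M_{t-1}+\xi_t-\mathbb E_{t-1}\xi_t.$$
Let $\alpha=\alpha(V,p,\gamma)$ be the least constant such that every tree process satisfies
$$\sum_{t=1}^T\mathbb E|M_t|^p\le\alpha^p\sum_{t=1}^T\mathbb E|\xi_t|^p. \tag{3}$$

In the norm $(\sum_t\mathbb E|\cdot|^p)^{1/p}$ we have $\|M\|\le\gamma\|M\|+2\|\xi\|$. For a lower bound, take $\xi_1=\pm y$ with a fair sign and all later vectors zero, and let $T\to\infty$. Together these give
$$(1-\gamma^p)^{-1/p}\le\alpha\le\frac2{1-\gamma}. \tag{4}$$
We write $\lambda=\alpha^p$ throughout.

### 4.2 Testing the Bellman residual

The first step turns (3) into a pointwise inequality.

**Lemma 1** *There is a convex function $U:V\to[0,\infty)$ with $U(0)=0$ and the following property. For every $u\in V$, there are a number $a$ and a linear functional $\phi$ such that*
$$|y|^p+U(\gamma y)-\lambda|y-u|^p\;\le\;a+\phi(y)\;\le\;U(y)\qquad\text{for all }y\in V. \tag{5}$$
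*The set $\Phi(u)$ of such functionals is convex, the map $\Phi$ has closed graph, and*
$$|\phi(y)|\le\lambda(|y|+|u|)^p\qquad\text{for }\phi\in\Phi(u). \tag{6}$$

*Proof:* Define
$$U(y)=\sup\sum_{t=1}^T\mathbb E\big[\,|\gamma^{t-1}y+M_t|^p-\lambda|\xi_t|^p\,\big],$$
where the supremum is over all tree processes. This function is convex, even and nonnegative, though possibly infinite. By (3), $U(0)=0$.

We claim that for every finitely supported random vector $Y$ and every $u$,
$$\mathbb E\big[\,|Y|^p+U(\gamma Y)-\lambda|Y-u|^p\,\big]\le U(\mathbb EY). \tag{7}$$
Take $y=\mathbb EY$ and $\xi_1=Y-u$, so that $y+M_1=Y$. Below each node of depth one, attach an arbitrary tree process. Its contribution is exactly the sum in the definition of $U(\gamma Y)$. The attached trees can be padded to a common depth with zero vectors, which does not decrease these sums. Taking suprema over the attached trees proves (7).

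Apply (7) with $u=0$ and $Y=\pm y$ with a fair sign. This gives $|y|^p+U(\gamma y)\le\lambda|y|^p$. Thus $U$ is finite, and therefore continuous.

Now fix $u$. By (7), the convex hull of the region below the graph of the left side of (5) is disjoint from the open convex set $\{(y,s):s>U(y)\}$. A hyperplane separates the two sets. It is not vertical, because both sets project onto all of $V$. It is therefore the graph of an affine function satisfying (5).

Setting $y=0$ in (5) gives $-\lambda|u|^p\le a\le0$. It follows that $\phi(y)\ge-\lambda|y-u|^p$, and applying this to $\pm y$ proves (6). Finally, the constraints (5) are linear in $(a,\phi)$ and continuous in $u$, and $a$ is locally bounded. This gives convexity and the closed graph. ∎

These functionals compare any two matrices through a single linear test of the residual.

**Lemma 2** *Let $F,G$ be matrices, let $u=(F-G)R$, and choose any $\phi_x\in\Phi(u_x)$ for each $x$. Then*
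$$\|G-H_\Pi\|^p\le\lambda\|F-H_\Pi\|^p+\sum_x\mathbf z_x\,\phi_x\big([(\mathcal OG-G)R]_x\big).$$

*Proof:* Let $a_x$ accompany $\phi_x$ in (5), and let $e=(H_\Pi-G)R$. For any $x,x'$, the two halves of (5) give
$$|e_{x'}|^p+U(\gamma e_{x'})-\lambda|e_{x'}-u_{x'}|^p\le a_{x'}+\phi_{x'}(e_{x'}),$$
$$a_x+\gamma\phi_x(e_{x'})\le U(\gamma e_{x'}).$$
Add these inequalities and average over a transition $(x,x')$. The $U$ terms cancel, and the $a$ terms cancel by stationarity. Also $\mathbb E\phi_{x'}(e_{x'})=\mathbb E\phi_x(e_x)$. Hence
$$\|e\|_p^p-\lambda\|e-u\|_p^p\le\mathbb E\,\phi_x(e_x-\gamma e_{x'}).$$
Since $e-u=(H_\Pi-F)R$, the claim follows from (2). ∎

## 5 DP with function approximation

As in [1], fix stochastic basis matrices $\Psi_1,\dots,\Psi_k$, and let $\mathrm{simplex}(\Psi)$ be their convex hull. The best representable error is
$$\mathrm{opt}=\min_{\hat H\in\mathrm{simplex}(\Psi)}\|\hat H-H_\Pi\|.$$
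We first show that projection achieves the factor $\alpha$ for least squares but can fail for any other $p$. We then give an update that achieves $\alpha$ in every case.

### 5.1 Projection Operator

For smooth norms there is an explicit counterpart of Lemma 2. Call $V$ *$\kappa$-smooth* if $\frac12|\cdot|^2$ has a derivative $j_y$ at every $y$ and
$$|y+h|^2\le|y|^2+2j_y(h)+\kappa|h|^2\qquad\text{for all }y,h.$$
Euclidean spaces are 1-smooth. For $p\ge2$, the derivative of $\frac12\|\cdot\|_p^2$ at an array $u$ is
$$J_u(f)=\|u\|_p^{2-p}\sum_x\mathbf z_x|u_x|^{p-2}j_{u_x}(f_x),$$
with $J_u=0$ if $\|u\|_p=0$. The first assertion below is standard; see [14].

**Lemma 3** *Let $V$ be $\kappa$-smooth, $p\ge2$ and $\kappa'=\kappa+p-2$. For any nonnegative weights $\mathbf z$, the seminorm $\|\cdot\|_p$ is $\kappa'$-smooth. Moreover, whenever $\|h\|_p\le\|e\|_p$,*
$$(1-\gamma^2)\max\{\|e\|_p^2,\|u\|_p^2\}\le\kappa'\|e-u\|_p^2+2J_u(e-\gamma h). \tag{8}$$

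*Proof:* Fix a line $u+sf$, and put $\psi_x(s)=|u_x+sf_x|^2$ and $S=\sum_x\mathbf z_x\psi_x^{p/2}$. Each $\psi_x$ has a Lipschitz derivative, with $\psi_x''\le2\kappa|f_x|^2$ almost everywhere and $(\psi_x')^2\le4\psi_x|f_x|^2$. The chain rule and Hölder's inequality give
$$S''\le p\kappa'\sum_x\mathbf z_x\psi_x^{p/2-1}|f_x|^2\le p\kappa'S^{1-2/p}\|f\|_p^2.$$
Since $2/p\le1$, it follows that $(S^{2/p})''\le2\kappa'\|f\|_p^2$. (If $\psi_x$ or $S^{2/p}$ vanishes at some $s_0$, it is a multiple of $(s-s_0)^2$, and the corresponding bound holds directly.) Integrating twice proves smoothness.

As $J_u(u)=\|u\|_p^2$, smoothness at $u$ reads
$$\|e\|_p^2+\|u\|_p^2\le2J_u(e)+\kappa'\|e-u\|_p^2.$$
We also have $J_u(h)\le\|u\|_p\|e\|_p$. Inequality (8) now follows from $a^2+b^2-2\gamma ab\ge(1-\gamma^2)\max\{a^2,b^2\}$. ∎

Suppose that $V$ is Euclidean and $p=2$, and let $\mathcal P$ project onto $\mathrm{simplex}(\Psi)$. Then $\mathcal{PO}$ is a contraction. Its fixed point $H_+$ is unique up to the pseudo-norm, and for $V=\mathbb R$ it is the matrix studied in [1]. Writing the projection as a variational inequality, as in [15], extends the subspace bound of [3] to this matrix.

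**Theorem 1** *For Euclidean $V$ and $p=2$, $\;\|H_+-H_\Pi\|\le\mathrm{opt}/\sqrt{1-\gamma^2}$.*

*Proof:* Let $e=(H_\Pi-H_+)R$, $u=(\mathcal PH_\Pi-H_+)R$ and $h=Qe$. Here $J_u$ is the inner product with $u$. Since $H_+$ is the projection of $\mathcal OH_+$ onto a convex set, (2) gives $J_u(e-\gamma h)\le0$. Apply (8) with $\kappa'=1$. ∎

For $p\ne2$ this least squares solution has no finite factor, even with one reward and two bases. Take $Q=\mathbf1\mathbf z^\top$ with $\mathbf z>0$ and a nonconstant reward, so that $v=H_\Pi\mathbf r$ has entries in the interior of $K$. Let $\Psi_{1,2}\mathbf r=v+h\pm u$, where $u$ is small with $\mathbf z^\top u=0$. Let $h$ be a much smaller array attaining equality in Hölder's inequality $\langle u,h\rangle_{\mathbf z}\le\|u\|_{p'}\|h\|_p$.

Every backup differs from $v$ by a constant, which is orthogonal to $u$. Hence $H_+\mathbf r=v+h-u\langle u,h\rangle_{\mathbf z}/\|u\|_2^2$. Since $\mathrm{opt}\le\|h\|_p$, the factor is at least
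$$\|u\|_p\|u\|_{p'}/\|u\|_2^2-1.$$
Let $u$ be symmetric, with $|u|$ proportional to $\theta^{-1/2}$ on a set of mass $\theta$ and to 1 elsewhere. The displayed quantity then diverges as $\theta\to0$.

### 5.2 Balancing Operator

Lemma 2 suggests looking for a matrix $G$ whose residual passes the test of every representable $F$. We maintain weights on candidates $F$, and choose each row of $G$ so that the weighted average of the tests is passed whatever transition occurs. Similar fixed point steps are used in defensive forecasting [16]. The boundedness of the dual representation guarantees that such a row exists.

**Lemma 4** *For any $f_1,\dots,f_N\in K$ and weights $\mu_i\ge0$, there are $g\in K$ and $\phi_i\in\Phi(f_i-g)$ such that*
$$\sum_i\mu_i\phi_i(y-g)\le0\qquad\text{for all }y\in K. \tag{9}$$

*Proof:* By (6), some closed ball $\mathcal B$ of functionals contains $\Phi(u)$ for all $|u|\le D$. Map $(g,\phi_1,\dots,\phi_N)\in K\times\mathcal B^N$ to the set
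$$\Big(\operatorname*{argmax}_{y\in K}\sum_i\mu_i\phi_i(y)\Big)\times\prod_i\Phi(f_i-g).$$
By Lemma 1, this map has nonempty convex values and closed graph. Kakutani's theorem gives a fixed point, which satisfies (9). ∎

Let $F_1,\dots,F_N$ be the members of $\mathrm{simplex}(\Psi)$ whose coefficients are multiples of $1/n$. Set
$$L=k\ln(n+1)\ge\ln N,\qquad B=\lambda(2D)^p,\qquad\eta=\frac1B\min\Big\{\frac12,\sqrt{L/n}\Big\}.$$
Fix a rule for selecting a solution in Lemma 4, and start from $\mu_{1,i}=1$. Round $t=1,\dots,n$ has two steps.

1. For each $x$, apply Lemma 4 to the points $(F_iR)_x$ with weights $\mu_{t,i}$. This defines $g_{t,x}$ and $\phi_{t,i,x}$. Let $G_t$ be a stochastic matrix with $G_tR=g_t$.
2. Draw a transition $(x_t,x_t')$ and set
$$\delta_{t,i}=\phi_{t,i,x_t}\big((1-\gamma)R_{x_t}+\gamma g_{t,x_t'}-g_{t,x_t}\big),\qquad\mu_{t+1,i}=\mu_{t,i}(1+\eta\delta_{t,i}).$$

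The output is $\bar G=\frac1n\sum_tG_t$. Rows can be evaluated on demand, and each round needs only two of them. The weight update is the Prod rule of [17]. We can now state the main bound.

**Theorem 2** *For every $V$, $R$, $p$ and $\Psi$, the matrix $\bar G$ is stochastic and*
$$\big(\mathbb E\|\bar G-H_\Pi\|^p\big)^{1/p}\le\alpha\left[\mathrm{opt}+3D\Big(\frac{4k\ln(n+1)}n\Big)^{1/(2p)}\right].$$
*If each $\delta_{t,i}$ is replaced by its expectation over the transition, the bound holds deterministically.*

*Proof:* The matrix $\bar G$ is an average of stochastic matrices, so it is stochastic and its error is at most $D$. We may therefore assume $\epsilon=4L/n\le1$.

The target $(1-\gamma)R_{x_t}+\gamma g_{t,x_t'}$ lies in $K$. Hence (6) gives $|\delta_{t,i}|\le B$, and (9) gives $\sum_i\mu_{t,i}\delta_{t,i}\le0$. The weights stay positive and their sum never increases, so $\mu_{n+1,i}\le N$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
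$$\sum_t\delta_{t,i}\le\frac L\eta+\eta\sum_t\delta_{t,i}^2\qquad\text{for every }i.$$

Given the earlier rounds, the expectation of $\delta_{t,i}$ is the last term of Lemma 2 for $F=F_i$ and $G=G_t$. Therefore
$$\frac1n\sum_t\mathbb E\|G_t-H_\Pi\|^p\le\lambda\|F_i-H_\Pi\|^p+\frac L{\eta n}+\frac\eta n\sum_t\mathbb E\delta_{t,i}^2. \tag{10}$$
The last two terms total at most $2B\sqrt{L/n}=\lambda(2D)^p\sqrt\epsilon$. By convexity, the left side is at least $\mathbb E\|\bar G-H_\Pi\|^p$. Taking $p$th roots gives
$$\big(\mathbb E\|\bar G-H_\Pi\|^p\big)^{1/p}\le\alpha\Big[\min_i\|F_i-H_\Pi\|+2D\epsilon^{1/(2p)}\Big].$$

Any coefficient vector can be rounded to the grid, keeping its sum and moving each entry by at most $1/n$. Thus $\min_i\|F_i-H_\Pi\|\le\mathrm{opt}+Dk/(2n)$, and $k/(2n)\le\epsilon\le\epsilon^{1/(2p)}$. This proves the bound. The same steps apply to the expected updates. ∎

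The output may lie outside $\mathrm{simplex}(\Psi)$. If a representable matrix is required, the one nearest to $\bar G$ has factor $2\alpha+1$ by the triangle inequality. The proof also applies to any finite family of stochastic candidates, so convexity of the class is not needed.

For $p\ge2$, an arbitrarily small increase in the factor gives a faster rate. By (6) and homogeneity, $|\phi(y)|\le2^p\lambda|u|^{p-1}|y|$ for $\phi\in\Phi(u)$. Hence
$$\mathbb E\delta_{t,i}^2\le(8D)^p\lambda^2\big(\mathbb E\|G_t-H_\Pi\|^p+\|F_i-H_\Pi\|^p\big).$$
Using the step size $\eta=\theta/((8D)^p\lambda^2)$ in (10), with $0<\theta<1$, yields
$$\mathbb E\|\bar G-H_\Pi\|^p\le\frac{1+\theta}{1-\theta}\,\lambda\min_i\|F_i-H_\Pi\|^p+\frac{(8D)^p\lambda^2L}{\theta(1-\theta)n}.$$

The function $U$ is not explicit in general. In two broad cases, however, step 1 can be replaced by the convex program
$$g\in\operatorname*{argmin}_{g\in K}\sum_i\mu_i|f_i-g|^p,$$
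whose optimality condition is (9) with $\phi_i$ proportional to a subgradient of $|\cdot|^p$ at $f_i-g$.

The first case is $p=1$, with any norm. Take $U(y)=|y|/(1-\gamma)$, $a=0$ and $\phi\in\partial|u|/(1-\gamma)$. The triangle inequality gives (5) with $\lambda=2/(1-\gamma)$, which is optimal by Theorem 4 below.

The second case is a $\kappa$-smooth $V$ with $p\ge2$. Take $\phi$ to be the derivative of $|\cdot|^p/(1-\gamma^2)$, and put $\beta=\sqrt{\kappa'/(1-\gamma^2)}$. Combining (8) with the convexity inequality $a^p-b^p\le\frac p2a^{p-2}(a^2-b^2)$ gives
$$\|G-F\|^p\le\beta^p\|F-H_\Pi\|^p+\sum_x\mathbf z_x\phi_x\big([(\mathcal OG-G)R]_x\big).$$
The proof of Theorem 2, with $B=pD^p/(1-\gamma^2)$, now bounds $\|\bar G-F_i\|$. The resulting factor is $1+\beta$.

## 6 Optimality Results

Consider any estimator that receives $\gamma$, $\mathbf z$, $R$, $\Psi$ and $n$ independent transitions, and returns a matrix $G$. We show that it cannot improve on $\alpha$. The proof runs a nearly extremal tree process backward in time. It hides the nodes among many states, as in the birthday arguments of [5, 9], and compares the result with an exactly representable instance, as in [7].

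**Theorem 3** *Fix $V$, $p$ and $\gamma$. Suppose there are $\beta\ge0$ and a sequence $\epsilon_n\to0$ such that an estimator satisfies*
$$\mathbb E\|G-H_\Pi\|\le\beta\cdot\mathrm{opt}+\epsilon_nD$$
*for all $n$, on every finite instance with one action and two bases. Then $\beta\ge\alpha(V,p,\gamma)$.*

*Proof:* Suppose $\beta<\alpha$. Choose a tree process with $\sum_t\mathbb E|M_t|^p>\beta^p\sum_t\mathbb E|\xi_t|^p$. By continuity, we may take its branching probabilities to be rational.

Regard $M$ and $\xi$ as functions of the node $\omega$, both zero at the root. Put $d(\omega)=M(\omega)-\gamma M(\omega^-)$, where $\omega^-$ is the parent, and put $d=0$ at the root. Partition the nodes into *cells*: the children of any internal node form a cell, and the root forms its own cell. On each cell, $d$ has conditional mean zero and $u=M-\xi$ is constant.

*States and bases.* Let $\mathbf e_1,\dots,\mathbf e_m$ be a basis of $V$. For $y\in V$ with coordinates $|y_j|\le A/m$, define the distribution
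$$\nu_y(\pm A\mathbf e_j)=\frac1{2m}\pm\frac{y_j}{2A}.$$
It has mean $y$ and is affine in $y$. Choose $A$ large enough that $\nu_y$ is defined for every value of $d/\gamma$ and of $(1-\gamma)u/\gamma$.

A state is a triple $(c,i,\rho)$, consisting of a cell $c$, a tag $i\in\{1,\dots,W\}$ and a vector $\rho\in\{\pm A\mathbf e_j\}$. Set
$$R_{(c,i,\rho)}=\rho,\qquad\mathbf z_{(c,i,\rho)}=\frac{\Pr(c)}{2mW(T+1)},$$
where $\Pr(c)$ is the probability that the random path meets $c$. Choose stochastic bases with
$$(\Psi_1R)_{(c,i,\rho)}=(1-\gamma)\rho,\qquad(\Psi_2R)_{(c,i,\rho)}=(1-\gamma)(\rho+u(c)).$$
Both values lie in $K$ by the choice of $A$. Note that $D$ does not depend on $W$.

*Labelled chains.* A labelling assigns a node of $c$ to each pair $(c,i)$, in proportions equal to the branching probabilities. Labellings exist for arbitrarily large $W$. From a state labelled $\omega$, the chain moves as follows.

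- The next label $\omega'$ is $\omega^-$. If $\omega$ is the root, $\omega'$ is instead the leaf of a fresh random path.
- The pair $(c',i')$ is uniform among those labelled $\omega'$.
- Independently, $\rho'\sim\nu_{d(\omega)/\gamma}$.

Under $\mathbf z$ the label has law $\Pr(\omega)/(T+1)$, and this law is preserved. Given $\omega'$, the previous label ranges over one cell with its branching probabilities, so $\rho'$ has law $\nu_0$. Hence $\mathbf z$ is stationary.

At every node, $\gamma\,\mathbb E[\rho'+M(\omega')\mid\omega]=M(\omega)$. At the root this uses $\mathbb EM_T=0$. The Bellman equation therefore gives $H_\Pi R=(1-\gamma)(\rho+M(\omega))$. For every labelling, the errors $\Delta_j=\|\Psi_j-H_\Pi\|$ satisfy
$$\Delta_1^p=\frac{(1-\gamma)^p}{T+1}\sum_t\mathbb E|M_t|^p,\qquad\Delta_2^p=\frac{(1-\gamma)^p}{T+1}\sum_t\mathbb E|\xi_t|^p.$$
In particular, $\Delta_1>\beta\Delta_2$.

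*The null chain.* In a labelled chain, the law of $c'$ depends only on $c$. The null chain uses this same law, and independently draws $i'$ uniformly and $\rho'$ from $\nu_0$. It also has stationary distribution $\mathbf z$, and it satisfies $H_\Pi R=\Psi_1R$. Thus $\mathrm{opt}=0$, and the estimator must have $\mathbb E_{\rm null}\|G-\Psi_1\|\le\epsilon_nD$.

*Comparison.* Draw the labelling uniformly at random. Since $d$ has mean zero on cells, the tuple $(c,\rho,c',\rho')$ has the same law in the labelled and null chains. Given all sampled labels and vectors, the $2n$ sampled pairs $(c,i)$ are distinct except with probability $O(n^2/W)$, where the constant depends only on the tree. When they are distinct, permutation symmetry makes their tags uniform over all distinct choices. The same holds in the null chain. So for fixed $n$, the total variation distance $\zeta_W$ between the two laws of the data tends to zero as $W\to\infty$.

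In each labelled chain, $\|G-H_\Pi\|\ge\Delta_1-\min\{\Delta_1,\|G-\Psi_1\|\}$ and $\mathrm{opt}\le\Delta_2$. Averaging over labellings gives
$$\beta\Delta_2+\epsilon_nD\ge\Delta_1-\epsilon_nD-\Delta_1\zeta_W.$$
Letting $W\to\infty$ and then $n\to\infty$ contradicts $\Delta_1>\beta\Delta_2$. ∎

Theorems 2 and 3 show that $\alpha$ is exactly the smallest attainable factor. It remains to evaluate it. Write $\tau=1/(1-\gamma)$, and let $\asymp$ denote equality up to universal constant factors.

**Theorem 4**

*(a) If $V$ is $\kappa$-smooth and $p\ge2$, then $\alpha\le\sqrt{(\kappa+p-2)/(1-\gamma^2)}$. For Euclidean $V$, with $\kappa=1$, equality holds at $p=2$. For Euclidean $V$ and fixed $p>2$, the ratio of the two sides tends to 1 as $\gamma\to1$.*

*(b) If $V=\ell_\infty^m$ and $b=\min\{\tau,\,p+\ln m\}$, then*
$$\alpha\asymp\begin{cases}\tau^{1/p}\,b^{1-1/p},&1\le p\le2,\\ \sqrt{\tau b},&p\ge2.\end{cases}$$

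*(c) If $p=1$, then $\alpha=2\tau$ for every $V$. For every $p$, $\;\sup_m\alpha(\ell_1^m,p,\gamma)=2\tau$.*

*Proof:*

**Smooth norms.** Apply Lemma 3 on the non-root nodes of a tree process, weighted by their probabilities. Take $e=M_t$, $h=M_{t-1}$ and $u=M_t-\xi_t$. The value of $u$ depends only on the parent node, while $e-\gamma h$ has mean zero given the parent. Hence $J_u(e-\gamma h)=0$, and (8) gives the upper bound. For centered scalar $\xi$ it also follows from an inequality of Rio [18]. Equality in the Euclidean case at $p=2$ follows from (4).

For $p>2$, work on a line in $V$. Let $\sigma_t$ be independent fair signs, and choose $c>0$ with $\gamma^p\,\mathbb E|1+c\sigma_1|^p=1$. Put $\xi_1=\sigma_1$ and $\xi_t=c\gamma\sigma_tM_{t-1}$ for $t\ge2$. Then $\mathbb E|M_t|^p=1$ for all $t\ge1$, and $\mathbb E|\xi_t|^p=(c\gamma)^p$ for $t\ge2$. Letting $T\to\infty$ gives $\alpha\ge1/(c\gamma)$. As $\gamma\to1$ we have $c\to0$ and $\gamma^{-2}=1+(p-1)c^2+O(c^4)$, which proves (a).

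**Several rewards.** Let $s=2+\ln m$. The $\ell_s^m$ norm is within a factor 3 of the $\ell_\infty^m$ norm, and it is $(s-1)$-smooth by Lemma 3. For $p\ge2$, part (a) and (4) therefore give $\alpha\le3\sqrt{\tau b}$. On a fixed tree the map $\xi\mapsto M$ is linear. Vector-valued Riesz–Thorin interpolation between $p=1$ and $p=2$, with a factor at most 2 for complexification, gives the remaining upper bound
$$O\big(\tau^{2/p-1}(\tau b)^{1-1/p}\big)=O\big(\tau^{1/p}b^{1-1/p}\big).$$

For the lower bound we may assume $\tau\ge2$, since $\alpha\ge1$. Put $T_0=\lfloor\tau\rfloor$ and $T=2T_0$, so that $\gamma^T\ge1/16$. Let
$$q=\min\{T_0,\lfloor\max(p,\log_2m)\rfloor\}\ge b/4.$$
Let $\ell=\lfloor T_0/q\rfloor$ if $p\ge2$, and $\ell=1$ otherwise. Divide the first $q\ell$ times into $q$ blocks of length $\ell$, and set $\xi_t=0$ after them. For $t>T_0$, write $S_{j,t}=\sum_{s\in\text{block }j}\gamma^{t-s}\sigma_s$.

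If $2^q\le m$, index $2^q$ coordinates by $\theta\in\{\pm1\}^q$, and set $\xi_s(\theta)=\theta_j\sigma_s$ in block $j$. Then $|M_t|=\sum_j|S_{j,t}|$.

Otherwise $q\le p$, and we put $\xi_s=\sigma_s$ in a single coordinate. Given their absolute values, the $S_{j,t}$ are all nonnegative with probability at least $2^{-q}\ge2^{-p}$.

In both cases, Khintchine's inequality gives a universal $c_0>0$ with
$$(\mathbb E|M_t|^p)^{1/p}\ge\frac12\sum_j\mathbb E|S_{j,t}|\ge c_0\,q\sqrt\ell\qquad(T_0<t\le T).$$
Since $\sum_t\mathbb E|\xi_t|^p=q\ell$, we obtain $\alpha\ge c_0\,q\sqrt\ell\,(T_0/(q\ell))^{1/p}$. Substituting the two choices of $\ell$ proves (b).

**The largest factor.** For $p=1$, let $\xi_1$ equal a unit vector with probability $\theta$ and zero otherwise, and let all later vectors vanish. Then $\mathbb E|M_t|=2\theta(1-\theta)\gamma^{t-1}$, so $\alpha\ge2(1-\theta)\tau$. Let $\theta\to0$.

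For general $p$, give each time its own block of $q$ coordinates in $\ell_1^{qT}$. Let $\xi_t$ be an independent, uniformly chosen coordinate vector of block $t$. Then $|\xi_t|=1$ and $|M_t|=2(1-1/q)(1-\gamma^t)\tau$. Let $q,T\to\infty$. In both cases (4) gives the matching upper bound. ∎

Part (a) yields a tail bound. Suppose there is one reward, and some representable value function has error at most $\varepsilon$ at every state. For $\theta\le e^{-2}$, take $p=\ln(1/\theta)$ and apply Markov's inequality. As $n\to\infty$, the error of $\bar G$ is then $O(\varepsilon\sqrt{\tau\ln(1/\theta)})$ outside a set of expected $\mathbf z$-mass $\theta$. The least squares bound gives only $O(\varepsilon\sqrt{\tau/\theta})$.

## 7 Conclusion

The approximation bound of [1] can be sharpened and extended to every row seminorm and every finite moment of the error. The optimal factor is the martingale constant in (3), and an update whose iterates remain visit distributions attains it.

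Three limitations remain. The general update has sample size polynomial in $k$ for fixed $p$, but it maintains exponentially many weights in $k$; for Euclidean least squares, Theorem 1 avoids this cost. The lower bound is a worst case over $R$, so a particular choice such as $R=I$ may admit a smaller factor. Finally, the argument uses stationarity and does not cover the max-policy update.
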